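# Lifted MAP Inference with Distinct Soft Evidence on Unqueried Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Distinct soft evidence on a unary predicate is no obstacle to lifted maximum a posteriori (MAP) inference on that same predicate: the prior is exchangeable, and sorting the evidence suffices. We ask what happens when evidence also falls on $r$ unary predicates that are summed out rather than queried. For arbitrary exchangeable priors on $n$ individuals and evidence of bounded weight, we show that MAP can be approximated within $1+\varepsilon$ in time $\exp(O(\log^{r+1}(n/\varepsilon)))$, and within any factor $2\le\rho\le n$ in time $n^{O((\log n/\log\rho)^r)}$. Under the Exponential Time Hypothesis, this whole tradeoff is optimal up to powers of $\log\log n$ in the exponent. Each unqueried predicate with evidence therefore costs one more logarithm in the exponent. A quasi-polynomial dependence on $1/\varepsilon$ is necessary even for a fixed Markov Logic Network with one formula.

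## 1 Introduction

Lifted inference (Poole 2003; Milch et al. 2008) avoids grounding a relational model by treating interchangeable individuals together. Measurements tend to make every individual different. Bui, Huynh, and de Salvo Braz (2012) showed that the symmetry of the prior remains useful anyway. Their method, LIDE, first computes the evidence-free distribution of a unary predicate as a table indexed by counts. It then incorporates distinct soft evidence on that predicate, using elementary symmetric polynomials for marginals and sorting for MAP.

The sorting argument needs the observed predicate to be the queried one. Suppose, however, that every person has both a cancer screening score and an unreliable smoking questionnaire, and that we want the most probable set of cancer patients. Smoking must now be summed out, and its evidence cannot be absorbed into the table. The probability of any candidate answer is still easy to compute. Is the best answer easy to find?

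This paper determines the complexity of that question. The governing parameter is the number $r$ of predicates that carry evidence but are not queried. For $r=0$ the problem is polynomial. For $r\ge1$ it is NP-hard to solve exactly, and the time needed to approximate it within a constant factor is $\exp(\log^{r+1}n)$, up to powers of $\log\log n$ in the exponent. Polynomial time achieves a factor $n^\delta$ for every $\delta>0$, but not a factor $n^{1/(\log\log n)^C}$ for a suitable constant $C$. The lower bounds on running time assume the Exponential Time Hypothesis.

The algorithms rest on the fact that $O(\log^r n)$ rounded power sums of the evidence determine *every* relevant elementary symmetric polynomial to small *relative* error. The lower bounds show that this much information can encode a satisfiability problem. An answer to the query defines a polynomial of logarithmic degree, and the residues of that polynomial modulo many primes store a truth assignment that the prior can test.

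We first review the setting and earlier work. We then give the two algorithms, followed by lower bounds for general priors and for one fixed model.

## 2 Background

### 2.1 Markov Logic and Counting Representations

A **Markov Logic Network** (MLN) is a set of weighted formulas (Richardson and Domingos 2006). The probability of a world is proportional to the exponential of the total weight of its true ground formulas. **Soft evidence** is a weighted ground atom.

An MLN without constants is invariant under renaming individuals (Bui, Huynh, and de Salvo Braz 2012, Lemma 2). Hence the marginal probability of an assignment to several unary predicates depends only on its **histogram**, the number of individuals with each combination of values. The table of these probabilities is the **counting representation** of the prior. It has polynomial size, and for two-variable MLNs it can be computed in polynomial time (Niepert and Van den Broeck 2014). Conversely, any nonzero, nonnegative table defines an exchangeable prior, namely a single potential on a counting formula. Like LIDE, our algorithms see the prior only through this table.

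*Example:* in the "Friends & Smokers" MLN, summing out *Friends* leaves a table indexed by four counts, one for each joint value of *Smokes* and *Cancer*. The question in the introduction has $r=1$.

### 2.2 Marginal MAP and Moment Matching

With unary evidence, polynomial algorithms are known when all the observed predicates are summed out, or all are maximized over (Bui, Huynh, and de Salvo Braz 2012; Van den Broeck and Davis 2012; Niepert and Van den Broeck 2014). Our problem mixes the two operations and is an instance of marginal MAP. The lifting rules of Sharma et al. (2018) for marginal MAP need interchangeable individuals, which distinct evidence removes. The approximation scheme of de Campos (2011) needs bounded treewidth, which exchangeable models generally lack.

The closest techniques come from the study of sums of independent categorical variables. Matching low-order power sums of the parameters makes two such sums close in total variation, and dynamic programming over power sums produces small covers (Daskalakis and Papadimitriou 2015; Daskalakis, Kamath, and Tzamos 2015; Diakonikolas, Kane, and Stewart 2016). We borrow this strategy. Those guarantees are additive, however, and a prior can concentrate on histograms that are exponentially unlikely under the evidence, so we need relative error throughout the tails. The lower bounds in that work concern the size of covers, whereas ours apply to all algorithms.

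On the hardness side, Gandikota, Ghazi, and Grigorescu (2018) proved NP-hardness of subset sum with several power-sum constraints. Time–accuracy tradeoffs resembling our case $r=1$ are known for dense constraint satisfaction (Manurangsi and Raghavendra 2017).

The **Exponential Time Hypothesis** (ETH) implies that 3SAT with $m$ clauses cannot be solved in time $2^{o(m)}$ (Impagliazzo, Paturi, and Zane 2001). The quasi-linear PCP theorem (Dinur 2007) and occurrence reduction (Papadimitriou and Yannakakis 1991) give the following standard consequence.

**Proposition 1.** *Assume ETH. There are constants $0<\gamma<1$, $b$ and $C_0$ such that the following problem cannot be solved in time $2^{m/(\log m)^{C_0}}$. Given a 3CNF formula with $m$ clauses and each variable in at most $b$ clauses, distinguish the case that it is satisfiable from the case that it is **far**, meaning that every assignment violates at least $\gamma m$ clauses.*

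## 3 MAP Inference With Evidence on Hidden Predicates

Let $Q$ be the set of joint values of the unary query predicates. There are $r$ further unary predicates with evidence, which we call **hidden**. Their joint values form $H=\{0,1\}^r$, and we put $d=2^r$. All other predicates are summed out in the table.

Individual $i\in[n]$ has an arbitrary evidence potential $\beta_i:Q\to\mathbb R_{\ge0}$. It also has weight $w_{ij}\in[-W,W]$ on the $j$th hidden predicate. Write $\alpha_{ij}=e^{w_{ij}}$ and $\alpha_i^g=\prod_j\alpha_{ij}^{g_j}$ for $g\in\mathbb N^r$. With $\kappa=e^{rW}$, we have $\kappa^{-1}\le\alpha_i^h\le\kappa$ for $h\in H$.

We regard $|Q|$, $r$ and $W$ as constants. The table and the numbers $\alpha_{ij}$ and $\beta_i(a)$ are rational inputs; irrational ones can be rounded to small relative error. Running times omit a factor polynomial in the input length.

### 3.1 Posterior of the Query Predicates

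For variables $x=(x_h)_{h\in H}$ and a set $S\subseteq[n]$, define

$$\ell_i(x)=\sum_{h\in H}\alpha_i^hx_h,\qquad P_S(x)=\prod_{i\in S}\ell_i(x)=\sum_{k\in\mathbb N^H}e_k(S)\,x^k .$$

For $r=1$, the coefficients $e_k(S)$ are the elementary symmetric polynomials of the evidence in $S$.

An assignment $q\in Q^n$ splits the domain into classes $S_a=\{i:q_i=a\}$. Let $c_{\mathbf k}$ be the table entry for the joint histogram $\mathbf k=(k_a)_{a\in Q}$, where $k_a\in\mathbb N^H$. Grouping the hidden assignments by histogram shows that the posterior of $q$ is proportional to

$$V(q)=\beta(q)\sum_{\mathbf k}c_{\mathbf k}\prod_{a\in Q}e_{k_a}(S_a),\qquad \beta(q)=\prod_i\beta_i(q_i).\tag{1}$$

Expanding the products $P_{S_a}$ evaluates $V(q)$ in polynomial time. We call $q$ a **factor-$\rho$ solution** if $V(q)\ge\max V/\rho$.

### 3.2 Search Over Signatures

Suppose each individual is given a vector $\psi_i\in\mathbb Z^J$. The **signature** of a partial assignment is the list of class sums $(\sum_{i\in S_a}\psi_i)_{a\in Q}$. Both of our methods use Algorithm 1, with different choices of $\psi_i$.

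---

**Algorithm 1** MAP over signatures

Input: the table $c$, the evidence $\alpha,\beta$, and vectors $\psi_1,\dots,\psi_n$

```
1: List ← {empty assignment}
2: for i = 1, ..., n do
3:    extend every member of List by every value of q_i
4:    for each signature, keep one member with the largest β
5: end for
6: return the member of List with the largest V
```

---

**Lemma 1.** *If the entries of all $\psi_i$ are at most $B\ge1$ in absolute value, Algorithm 1 runs in time $(2nB+1)^{O(J)}$. For every $q^*$, its final list contains some $q$ with the same signature and with $\beta(q)\ge\beta(q^*)$.*

*Proof.* There are at most $(2nB+1)^{|Q|J}$ signatures. The second claim holds for each prefix of $q^*$ by induction, since extending two assignments by the same value preserves both equality of signatures and the inequality between their $\beta$ values. $\square$

For $r=0$, the sum in (1) depends only on the class sizes, so $\psi_i=1$ gives exact MAP in polynomial time. From now on $r\ge1$.

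### 3.3 The Size of a Coefficient

Let $u$ be a probability vector on $H$. Let each individual $i$ independently draw $h$ with probability $\pi_i(h)=\alpha_i^hu_h/\ell_i(u)$. The draws in $S$ have histogram $k$ with probability $e_k(S)u^k/P_S(u)$. The next lemma says that every histogram is fairly likely for a suitable $u$.

**Definition 1.** Let $|S|=s\ge1$, and let $k\in\mathbb N^H$ have sum $s$. A probability vector $u$ is a *balance point* of $(S,k)$ if $\sum_{i\in S}\pi_i(h)=k_h$ for all $h$.

**Lemma 2.** *A balance point exists. Every balance point satisfies $u_h=\Theta(k_h/s)$ for all $h$, and*

$$e_k(S)=\Theta\!\left(\frac{P_S(u)}{u^k\,\omega(k)}\right),\qquad\text{where }\ \omega(k)=s^{-1/2}\prod_{h:k_h>0}k_h^{1/2}.$$

The proof is in the appendix. Its lower bound is a capacity estimate of the kind studied by Gurvits (2008).

### 3.4 Near-Optimal MAP

We first compare sets of individuals whose evidence lies in a narrow range.

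**Lemma 3.** *Let $|S|=|S'|$ and $2^L\ge4n$. Suppose that $\alpha_{ij}\ge1$ and $\prod_j\alpha_{ij}\le3/2$ for all $i\in S\cup S'$, and that*

$$\Big|\sum_{i\in S}\alpha_i^g-\sum_{i\in S'}\alpha_i^g\Big|\le n4^{-L}\qquad\text{for all }g\in\{0,\dots,L\}^r.$$

*Then $|e_k(S')-e_k(S)|=O(n^d2^{-L})\,e_k(S)$ for every $k$.*

*Proof.* We may assume that $k$ has sum $|S|\ge1$. Let $u$ be a balance point of $(S,k)$. For a power series $F=\sum_\nu F_\nu x^\nu$, put $\|F\|=\sum_\nu|F_\nu|u^\nu$. This seminorm is submultiplicative.

Let $\delta_i(x)=\sum_h(\alpha_i^h-1)x_h$ and $E_S=\prod_{i\in S}(1+\delta_i)$. Then $\|\delta_i\|\le1/2$ and $\|E_S\|=P_S(u)$. Newton's identities, in generating function form, give

$$E_{S'}=E_S\exp(G),\qquad G=\sum_{j\ge1}\frac{(-1)^{j-1}}{j}\Big(\sum_{i\in S'}\delta_i^j-\sum_{i\in S}\delta_i^j\Big).$$

A product of $j$ factors of the form $\alpha_i^h-1$ is a signed sum of $2^j$ monomials $\alpha_i^g$ with $g\in\{0,\dots,j\}^r$. So for $j\le L$ the bracket has norm at most $2^jn4^{-L}$. For $j>L$ it has norm at most $2n2^{-j}$. Hence $\|G\|\le4n2^{-L}\le1$, and

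$$\|E_{S'}-E_S\|\le(e^{\|G\|}-1)P_S(u)\le8n2^{-L}P_S(u).$$

We obtain $P_{S'}-P_S$ from $E_{S'}-E_S$ by multiplying its part of degree $j$ by $(\sum_hx_h)^{|S|-j}$, which has norm 1. Therefore

$$|e_k(S')-e_k(S)|\,u^k\le8n2^{-L}P_S(u).$$

Lemma 2 and $\omega(k)\le n^{d-1}$ finish the proof. $\square$

**Theorem 1.** *For $0<\varepsilon\le1$, a factor-$(1+\varepsilon)$ solution can be found in time $\exp(O(\log^{r+1}(n/\varepsilon)))$.*

*Proof.* Divide the individuals into $O(1)$ buckets, so that within a bucket each coordinate $\alpha_{ij}$ lies in an interval $[b_j,(1+\frac1{3r})b_j]$ with $b_j$ rational. The rescaled values $\tilde\alpha_{ij}=\alpha_{ij}/b_j$ satisfy the range condition of Lemma 3. On subsets of one bucket, rescaling multiplies $e_k$ by a number depending only on $k$, so it preserves relative errors.

Give $\psi_i$ one coordinate for each bucket and each $g\in\{0,\dots,L\}^r$. Its value is $\lfloor4^L\tilde\alpha_i^g\rfloor$ if $i$ is in that bucket, and 0 otherwise. Let $q^*$ be optimal, with classes $S_a^*$, and let $q$ be given by Lemma 1.

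The intersections of $S_a^*$ and $S_a$ with any bucket have equal size, by the coordinate $g=0$, and satisfy the hypotheses of Lemma 3. Each $e_k(S_a)$ is a sum of products with one coefficient from each bucket, and every term in (1) is nonnegative. Thus

$$V(q)\ge(1-O(n^d2^{-L}))\,V(q^*).$$

Some $L=O(\log(n/\varepsilon))$ suffices. Lemma 1, with $J=O(L^r)$ and $B=6^L$, gives the running time. $\square$

### 3.5 Trading Accuracy for Time

If a larger loss is acceptable, we can keep only those terms of (1) whose balance points lie in a small region. Fewer statistics then suffice.

**Lemma 4.** *Let $v$ be a probability vector, $T\ge2$, $L=\lceil\log n/\log T\rceil$ and $|S|=|S'|$. Suppose that each of the quantities*

$$\ln\ell_i(v)\qquad\text{and}\qquad \alpha_i^g/\ell_i(v)^L\quad(g\in\{0,\dots,L\}^r)\tag{2}$$

*has sums over $S$ and $S'$ that differ by at most 2. If $(S,k)$ has a balance point $u$ with $\|u-v\|_1\le1/(\kappa^2T)$, then $e_k(S')=\Omega(e_k(S))$.*

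*Proof.* Put $y_{ih}=\alpha_i^h/\ell_i(v)\le\kappa^2$ and $z_i=\sum_h(u_h-v_h)y_{ih}$, so that $|z_i|\le1/T$. At the point $u$,

$$\ln\ell_i(u)-\ln\ell_i(v)=\ln(1+z_i),\qquad \pi_i(h)=\frac{u_hy_{ih}}{1+z_i}.$$

Expand both right sides as series in $(y_{ih})_h$ and truncate at degree $L$. The error is $O(T^{-L})=O(1/n)$. The resulting polynomials do not depend on $i$, and their absolute coefficients sum to at most 2.

Multiplying terms by powers of $\sum_hv_hy_{ih}=1$ makes these polynomials homogeneous of degree $L$ without increasing that sum. Every monomial of degree $L$ is one of the quantities in (2). Summing over individuals therefore gives

$$\ln P_{S'}(u)=\ln P_S(u)+O(1),\qquad\sum_{i\in S'}\pi_i(h)=k_h+O(1).$$

Consider the convex function $f(z)=\ln P_{S'}(e^z)-\langle k,z\rangle$, where $z$ is indexed by the support of $k$ and the other variables are set to zero. The second estimate says that its gradient at $\ln u$ is $O(1)$. Let $u'$ be a balance point of $(S',k)$. By Lemma 2, $\ln u'-\ln u=O(1)$ on this support, so convexity gives $f(\ln u')\ge f(\ln u)-O(1)$. Applying Lemma 2 to both sets,

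$$e_k(S')=\Theta\Big(\frac{e^{f(\ln u')}}{\omega(k)}\Big)=\Omega\Big(\frac{P_S(u)}{u^k\omega(k)}\Big)=\Omega(e_k(S)).\qquad\square$$

**Theorem 2.** *For $2\le\rho\le n$, a factor-$\rho$ solution can be found in time $n^{O((\log n/\log\rho)^r)}$.*

*Proof.* Choose a net of $O(T^d)$ rational probability vectors that comes within $1/(\kappa^2T)$ of every probability vector. For each tuple $(v_a)_{a\in Q}$ of net points, run Algorithm 1. Let $\psi_i$ consist of the number 1 and, for every $v_a$, integers within 1 of $n$ times the quantities in (2). Return the best assignment found.

Let $q^*$ be optimal. Assign each nonzero term $\mathbf k$ of $V(q^*)$ to a tuple in which $v_a$ is within $1/(\kappa^2T)$ of a balance point of $(S_a^*,k_a)$ for every nonempty class. Some tuple receives an $\Omega(T^{-d|Q|})$ fraction of $V(q^*)$. By Lemmas 1 and 4, its run lists an assignment that retains a constant fraction of each of these terms. The approximation factor is thus at most $CT^{d|Q|}$ for a constant $C$.

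Let $T$ be the largest integer with $CT^{d|Q|}\le\rho$. If $T<2$, then $\rho$ is bounded and Theorem 1 with $\varepsilon=1$ applies. Otherwise $L=O(\log n/\log\rho)$. There are $O(n)$ runs, each with $J=O(L^r)$ and $B=O(n\kappa^{2L})=n^{O(1)}$. $\square$

## 4 Lower Bounds

Throughout this section there is a single query predicate, and $m$ is sufficiently large.

### 4.1 Storing an Assignment in a Polynomial

If $\Phi$ is an integer polynomial and $t\equiv a\pmod p$, then $\Phi(t)\equiv\Phi(a)\pmod p$. So $\Phi$ stores a separate table for each prime. By the Chinese Remainder Theorem (CRT), one evaluation can read a chosen entry from each of several tables.

**Definition 2.** Given a graph and an integer $D$, an *addressing* gives the vertices distinct pairs $(p,a)$, with $p>4rD$ prime and $a\in[D]^r$, so that adjacent vertices have different primes.

A graph with $N$ vertices and bounded degree has an addressing that uses only the first $N/D^r+O(1)$ primes above $4rD$. To find it, color the graph greedily, cut each color class into pieces of size at most $D^r$, and give each piece its own prime.

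Take a formula as in Proposition 1 and an integer $1\le R\le m/\log m$. Put $D=\lceil(m/R)^{1/(r+1)}\rceil$. Then

$$m/D^r\le RD,\qquad RD^r=o(m).\tag{3}$$

Address the variables, treating two as adjacent if they share a clause. This uses at most $3m/D^r+O(1)$ primes, all at most $m^2$. Their product is $M=m^{O(RD)}$.

A random **test** is generated as follows.

1. Draw $R$ clauses independently and uniformly. Keep a clause if none of its primes occurs in an earlier clause of the sequence. Let $M'\le m^{6R}$ be the product of the primes of the kept clauses.
2. By CRT, find $t^0\in[M']^r$ with $t^0\equiv a\pmod p$ for the address $(p,a)$ of every variable in a kept clause.
3. Draw $z$ uniformly from $\{0,\dots,m^{2R}-1\}^r$. The test point is $t=t^0+M'z$. It lies in $[K]^r$, where $K=m^{8R}$.

The test **accepts** an integer $y$ if the kept clauses are satisfied when each of their variables, with prime $p$, is set to true exactly when $y\equiv1\pmod p$. A real polynomial $\Phi$ **passes** the test if $\Phi(t)$ is within $\xi$ of an accepted integer, where $\xi$ is a tolerance.

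Our reduction cannot force $\Phi$ to have integer coefficients, so we need soundness against all real polynomials. We obtain it by combining the determinant method of Bombieri and Pila (1989) with the error-locator polynomial of Welch and Berlekamp (1986).

**Lemma 5.** *There is an explicit rational tolerance $\xi\ge m^{-O(RD)}$ with the following property. If the formula is far, every real polynomial $\Phi$ of degree less than $D$ in each of its $r$ variables passes with probability at most $2^r(1-\gamma/2)^R$.*

*Proof.* Let $\mu=\gamma/(12rb)$, $E=\lfloor\mu D\rfloor$ and $J=(2D)^r+(E+1)^r\le2(2D)^r$. Set

$$\xi=(JK^{2rD})^{-\lceil3(2/\mu)^r\rceil}.$$

Let $\mathcal T$ be the set of $t\in[K]^r$ for which $\Phi(t)$ is within $\xi$ of an integer $y_t$.

Form an integer matrix with a row for each $t\in\mathcal T$. Its $J$ columns are $t^g$ for $g\in\{0,\dots,2D-1\}^r$ and $y_tt^g$ for $g\in\{0,\dots,E\}^r$. Subtracting real combinations of columns of the first kind turns those of the second kind into $(y_t-\Phi(t))t^g$. Every $J\times J$ minor therefore has absolute value at most

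$$(JK^{2rD})^J\,\xi^{(\mu D)^r}<1,$$

and so is zero. The columns are thus dependent over $\mathbb Q$, as they also are if there are fewer than $J$ rows. We obtain integer polynomials $A$ and $B$, whose coefficients together have greatest common divisor 1, with

$$A(t)\,y_t=B(t)\qquad(t\in\mathcal T).\tag{4}$$

Their total degrees satisfy $\deg A\le r\mu D$ and $\deg B<2rD$. Call one of our primes *degenerate* if it divides every coefficient of $A$.

*Case 1: at least $4R$ primes are degenerate.* For such a prime $p$, the polynomial $B$ is nonzero modulo $p$ and vanishes modulo $p$ on $\mathcal T$. By the Schwartz–Zippel lemma, it vanishes on at most half of $\mathbb F_p^r$.

Fix the drawn clauses, and choose $R$ degenerate primes that do not divide $M'$. Their product $N$ is at most $m^{2R}$, so $t$ takes each value modulo $N$ with probability at most $(2/N)^r$. By CRT, $\Pr[t\in\mathcal T]\le2^r2^{-R}$, which is within the claimed bound.

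*Case 2: fewer than $4R$ primes are degenerate.* Call a variable with address $(p,a)$ *wild* if $A(a)\equiv0\pmod p$. By Schwartz–Zippel on $[D]^r$, a nondegenerate prime has at most $r\mu D^r$ wild variables. By (3), the total number of wild variables is at most

$$4RD^r+r\mu\,(3m+O(D^r))\le4r\mu m.$$

They occur in at most $\gamma m/3$ clauses.

Set each variable that is not wild to true exactly when $B(a)\equiv A(a)\pmod p$, and set the wild ones arbitrarily. At least $2\gamma m/3$ clauses are violated and contain no wild variable. If a test keeps one of these clauses and $t\in\mathcal T$, then (4) shows that it rejects $y_t$.

At each draw, at most $3RbD^r=o(m)$ clauses share a prime with an earlier clause. Hence each draw, whatever preceded it, keeps such a violated clause with probability at least $\gamma/2$. The passing probability is at most $(1-\gamma/2)^R$. $\square$

### 4.2 Optimality of the Tradeoff

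**Theorem 3.** *Assume ETH and fix $r\ge1$. There is a constant $C$ with the following property. Let $\rho(n)$ be nondecreasing, with $2\le\rho(n)\le n^{1/(\log\log n)^C}$ for large $n$. No algorithm that takes the table and the evidence as input finds factor-$\rho(n)$ solutions in time $n^{O(\Lambda(n))}$, where*

$$\Lambda(n)=\left(\frac{\log n}{\log\rho(n)\,(\log\log n)^C}\right)^r\ge1.$$

*This holds with no evidence on the query predicate and all hidden weights in $[0,\ln2]$.*

*Proof.* Start from a formula and a value of $R$ as above. For a large constant $C_1$, take the domain size $n=n_R$ given by

$$\log_2n_R=\big\lceil C_1R^{r/(r+1)}m^{1/(r+1)}\log m\big\rceil\ge\tfrac12C_1RD\log m.$$

*The evidence.* Divide the individuals as evenly as possible into groups indexed by $g\in[D]^r$. Members of group $g$ have $\alpha_{ij}=2D/(D+g_j)$. With $\Delta=\lfloor n/(D^rM)\rfloor$, each group has at least $\Delta M$ members.

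Identify a query assignment with its set $S$ of true individuals, and let $n_g$ be the number of them in group $g$. Define

$$\Phi_S(t)=\sum_g\frac{n_g}{\Delta}\,\Pi_g(t),\qquad \Pi_g(t)=\prod_{j=1}^r\ \prod_{l\in[D]\setminus\{g_j\}}(t_j+D+l).$$

This polynomial has degree less than $D$ in each variable.

For a test point $t$, let $\Pr_t$ make the hidden atoms independent, with odds $\alpha_{ij}t_j/(2D)$. Let $X$ count the members of $S$ whose hidden atoms are all true. Then

$$\mathbb E_tX=\sum_gn_g\prod_j\frac{t_j}{t_j+D+g_j}=\Delta\,\nu(t)\,\Phi_S(t),\qquad \nu(t)=\prod_j\frac{t_j}{\prod_{l\in[D]}(t_j+D+l)}.$$

Since $\nu(t)\ge m^{-O(RD)}$, a large $C_1$ ensures that $n^{2/3}\le\Delta\nu(t)\xi/2$.

Let $k(t)\in\mathbb N^H$ be a most probable histogram of the hidden values of all $n$ individuals under $\Pr_t$. Its probability is at least $(n+1)^{-d}$. Hoeffding's inequality gives, for every $S$,

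$$\Pr\nolimits_t\Big[\Big|\frac{X}{\Delta\nu(t)}-\Phi_S(t)\Big|>\frac\xi2\ \Big|\ k(t)\Big]\le2(n+1)^de^{-2n^{1/3}}\le\frac1n.\tag{5}$$

Conditioned on histogram $k(t)$, a hidden assignment $(h_i)_i$ has probability $\prod_i\alpha_i^{h_i}/e_{k(t)}([n])$, because the factors involving $t$ depend only on the histogram.

*The prior.* Say that a joint histogram *fits* a test if its hidden histogram is $k(t)$ and $X/(\Delta\nu(t))$ is within $\xi/2$ of an accepted integer. This is well defined because $X$ is an entry of the joint histogram. Set

$$c_{\mathbf k}=\mathbb E_{\text{test}}\left[\frac{\mathbf 1[\mathbf k\text{ fits the test}]}{e_{k(t)}([n])}\right].$$

There are $m^{O(R)}$ tests, so this table can be computed in time polynomial in $n$. The value $V(S)$ is the average, over tests, of the conditional probability of fitting given $k(t)$. If the formula is far, (5) and Lemma 5 show that every $S$ satisfies

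$$V(S)\le2^r(1-\gamma/2)^R+1/n\le s_R,\qquad s_R:=2^{r+1}(1-\gamma/2)^R.$$

Suppose instead that the formula has a satisfying assignment. Modulo each of our primes $p$, the polynomials $\Pi_g$ are nonzero multiples of a Lagrange basis. They therefore span the polynomials of degree less than $D$ in each variable. By interpolation on $[D]^r$ and CRT, there are integers $0\le z_g<M$ such that, for every address $(p,a)$, the number $\sum_gz_g\Pi_g(a)$ is congruent modulo $p$ to the truth value of that variable.

Choose $S$ with $n_g=\Delta z_g$. Then $\Phi_S$ has integer coefficients, and every test accepts $\Phi_S(t)$. By (5), $V(S)\ge1-1/n\ge1/2$. In particular, an all-zero table can arise only from an unsatisfiable formula.

*The running time.* There is a constant $C_2$ such that $R\ge C_2\log\rho(n_R)$ implies $1/(2\rho(n_R))>s_R$. For such $R$, a factor-$\rho$ solution has value above $s_R$ whenever the formula is satisfiable.

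Note that $\log\log n_R=\Theta(\log m)$. At $R=\lfloor m/(\log m)^C\rfloor$ we have $\log n_R=O(R(\log m)^{1+C/2})$. For $C>2$ this gives $\log\rho(n_R)=o(R)$, so the condition holds there.

Take the least $R$ for which the condition holds. Since $\rho(n_R)$ is nondecreasing in $R$, minimality gives $R=O(\log\rho(n_R))$. Building the instance, running the supposed algorithm and evaluating its output take time whose logarithm is

$$O(\Lambda(n_R)\log n_R)=O\left(\frac{(\log n_R)^{r+1}}{R^r(\log m)^{Cr}}\right)=O\big(m(\log m)^{r+1-Cr}\big).$$

Set $C=C_0+4$. Try every $R\le m/(\log m)^C$, stopping each attempt after $2^{m/(\log m)^{C_0+1}}$ steps, and accept if some attempt produces $S$ with $V(S)>s_R$. This accepts satisfiable formulas and rejects far ones, contradicting Proposition 1. $\square$

Taking $\rho=2$ shows that the power $r+1$ in Theorem 1 cannot be lowered. Taking the largest permitted $\rho$ rules out polynomial-time approximation within $n^{1/(\log\log n)^C}$.

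### 4.3 A Fixed Model

Theorem 3 encodes the formula in the prior. At high accuracy, the evidence alone can encode it. Consider the two-variable MLN

$$-1:\quad(q(x)\Leftrightarrow h(x))\Leftrightarrow(q(y)\Leftrightarrow h(y)),\tag{6}$$

with query predicate $q$ and evidence only on $h$.

**Theorem 4.** *For the MLN (6), finding an exact MAP assignment of $q$ is NP-hard. Under ETH, no algorithm finds factor-$(1+\varepsilon)$ solutions in time*

$$\mathrm{poly}(n)\cdot(1/\varepsilon)^{o\left(\log(1/\varepsilon)/(\log\log(1/\varepsilon))^2\right)}.$$

*Both claims hold with all evidence weights in $(0,1/n]$.*

The proof is in the appendix. Under ETH, this model therefore has no fully polynomial approximation scheme, and the dependence on $\varepsilon$ in Theorem 1 is nearly optimal for $r=1$. If the same evidence is placed on $q$ instead of $h$, LIDE solves the problem exactly by sorting.

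## 5 Conclusion

For MAP inference under an exchangeable prior, evidence on queried predicates is harmless, while each hidden predicate with evidence adds one logarithm to the exponent of the running time. Our upper and lower bounds agree, up to powers of $\log\log n$ in the exponent, for approximation factors from constant to nearly polynomial. They are complexity results, and we have not evaluated the algorithms empirically.

Two questions remain. Our algorithms assume bounded weights on the hidden predicates, and we do not determine the complexity without that assumption. Also, the constant-factor lower bound lets the prior be part of the input. It would be useful to know which fixed MLNs admit a polynomial-time approximation scheme.

## Appendix

### Proof of Lemma 2

Restrict all vectors to the support of $k$, setting the other coordinates of $u$ to zero. The function $f(z)=\ln P_S(e^z)-\langle k,z\rangle$ is unchanged by adding a constant to all coordinates. It also satisfies

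$$f(z)\ge\max_hz_h-\min_hz_h-s\ln\kappa.$$

So it attains a minimum. The gradient vanishes there, which says that the normalized vector $e^z$ is a balance point.

For any probability vector $u$ we have $\kappa^{-2}u_h\le\pi_i(h)\le\kappa^2u_h$. Summing over $S$ gives $u_h=\Theta(k_h/s)$ at a balance point. It remains to show that the probability $\pi=e_k(S)u^k/P_S(u)$ is $\Theta(1/\omega(k))$.

For the lower bound, form an $s\times s$ matrix with $k_h$ copies of the column $(\pi_i(h)/k_h)_{i\in S}$. It is doubly stochastic, and its permanent is $\pi\prod_hk_h!/k_h^{k_h}$. Every doubly stochastic $s\times s$ matrix has permanent at least $s!/s^s$ (Egorychev 1981; Falikman 1981). Stirling's formula now gives $\pi=\Omega(1/\omega(k))$.

For the upper bound, let $h_0$ maximize $k_h$, so that $\pi_i(h_0)=\Omega(1)$. For angles $\varphi_h\in[-\pi,\pi]$ with $\varphi_{h_0}=0$,

$$\Big|\sum_h\pi_i(h)e^{\mathrm i\varphi_h}\Big|^2\le1-2\pi_i(h_0)\sum_{h\ne h_0}\pi_i(h)(1-\cos\varphi_h).$$

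The characteristic function of the histogram thus has modulus at most $\exp(-\Omega(\sum_{h\ne h_0}k_h\varphi_h^2))$. By Fourier inversion, the probability of $k$ is $O(\prod_{h\ne h_0}k_h^{-1/2})=O(1/\omega(k))$. $\square$

### Proof of Theorem 4

We reduce from the following problem. Given $m$ homogeneous linear equations, each with at most six terms and coefficients $\pm1$, and with each variable in at most three equations, find a solution with values $\pm1$.

3SAT reduces to this problem in linear size. A clause becomes $l_1+l_2+l_3+y+y'-z=0$, where $y,y'$ are fresh and $z$ is shared by all clauses. By sign symmetry we may assume $z=1$, and then the equation is solvable exactly when some literal is $+1$. Finally, give each occurrence its own copy of the variable and equate consecutive copies.

Put $D=\lceil\sqrt m\rceil$ and $K=m^3$. We first turn the equations into conditions on moments.

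**Lemma 6.** *In polynomial time one can construct $\Theta(m\log m)$ integer pairs $(t,u)$, called items, with $1\le t\le K$ and $0\le u\le U=m^{O(D)}$, including one item for each variable. For signs $\sigma$ on the items, put $B_j=\sum\sigma\,u\,t^{2j}$. Then:*

1. *every solution extends to signs with $B_j=0$ for all $0\le j<2D$;*
2. *if $B_j=0$ for all $0\le j<D$, the signs of the variable items form a solution.*

*Proof.* Address the equations as in Definition 2, with $r=1$, treating two as adjacent if they share a variable. This uses $O(D)$ primes in $(4D,m]$, with product $M=m^{O(D)}$.

For each variable $v$, use CRT to choose $t_v\in[K]$ and $0\le u_v'<M$ as follows. For each equation $(p,a)$ containing $v$, require that $t_v\equiv a$ and that $u'_v$ equal the coefficient of $v$, both modulo $p$. Modulo all our other primes, require $u'_v\equiv0$. If $\mathrm{val}_{p,a}$ denotes the left side of equation $(p,a)$, then every $f\in\mathbb Z[X]$ satisfies

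$$\sum_v\sigma_vu'_vf(t_v^2)\equiv\sum_af(a^2)\,\mathrm{val}_{p,a}\pmod p.\tag{7}$$

The item of $v$ is $(t_v,Nu'_v)$, where $N=2\,(2D)!\,(4D)!$. For each $i\in[2D]$, add slack items with $t=i$ and $u=M,M,2M,4M,\dots,2^{E-1}M$, where $E=\lceil\log_2(6mN m^{12D})\rceil=\Theta(D\log m)$. Their signed sums realize every multiple of $2M$ of absolute value at most $2^EM$.

For claim 1, let $L_i$ be the Lagrange basis on the nodes $1^2,\dots,(2D)^2$. Each denominator $\prod_{i'\ne i}(i-i')(i+i')$ divides $N/2$. By (7),

$$y_i=-\sum_v\sigma_vNu'_vL_i(t_v^2)$$

is a multiple of $2M$, and $|y_i|\le2^EM$. Choose the slack signs at $i$ to sum to $y_i$. Interpolation of $X^j$ then gives $B_j=0$ for $j<2D$.

For claim 2, reduce modulo $p$. The slack items vanish and $N$ is invertible, so (7) gives $\sum_aa^{2j}\mathrm{val}_{p,a}\equiv0$ for $j<D$. The nodes $a^2$, $a\in[D]$, are distinct modulo $p$. Hence each $\mathrm{val}_{p,a}$ is divisible by $p$. Its absolute value is at most 6, so it is zero. $\square$

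We now prove the theorem.

*The objective.* Encode $q(i)$ by $\sigma_i=\pm1$ and $h(i)$ by $s_i=\pm1$, and put $G=\sum_i\sigma_is_i$. Formula (6) has $(n^2+G^2)/2$ true groundings. Under the evidence alone, the $s_i$ are independent with means $\tau_i=(\alpha_i-1)/(\alpha_i+1)$. Up to a constant factor, which we drop,

$$V(\sigma)=\mathbb E\,e^{-G^2/2}=\mathbb E_\varphi\prod_i(\cos\varphi+\mathrm i\sigma_i\tau_i\sin\varphi),$$

where $\varphi$ is a standard normal variable. Define

$$\Gamma(\varphi)=\prod_i(\cos^2\varphi+\tau_i^2\sin^2\varphi)^{1/2},\qquad\theta(x)=\sum_i\sigma_i\arctan(\tau_ix).$$

For even $n$, taking real parts gives

$$V(\sigma)=\mathbb E\,\Gamma-\mathrm{loss}(\sigma),\qquad\mathrm{loss}(\sigma)=\mathbb E\big[\Gamma(\varphi)(1-\cos\theta(\tan\varphi))\big].$$

The term $\mathbb E\,\Gamma\le1$ does not depend on $\sigma$. The Taylor coefficients of $\theta$ are $\pm p_k/k$ for odd $k$, where $p_k=\sum_i\sigma_i\tau_i^k$.

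*The evidence.* Let $\eta=m^{-C}$ for a large integer constant $C$, and let $\lambda=(2\eta)^{4D}$. Constants in the expressions $m^{O(D)}$ below do not depend on $C$.

For each item $(t,u)$, create a main individual with $\tau=\eta(t+\lambda u)$ and a companion with $\tau=\eta t$. The sign of the item is that of its main individual. The domain size $n=\Theta(m\log m)$ is even.

Put $Y=nU^2(2K)^{4D+1}=m^{O(D)}$. For large $C$ we have $\lambda Y\le1/2$ and $8K\eta n\le1$. Thus $\tau_i\le2K\eta$, and all evidence weights lie in $(0,1/n]$. For $k=2j+1$, the binomial theorem gives

$$p_k=\eta^k(A_j+k\lambda B_j+R_k),$$

where $A_j=\sum_i\sigma_it_i^k$ is an integer and

$$|k\lambda B_j+R_k|\le n\lambda U(2K)^k,\qquad|R_k|\le n\lambda^2U^2(2K)^k.\tag{8}$$

*Solutions have small loss.* Extend a solution by Lemma 6, and give each companion the sign opposite to its main individual. Then all $A_j$ vanish. By (8), $|p_k|\le\eta^k\lambda^2Y$ for odd $k<4D$, and $|p_k|\le n\lambda U(2K\eta)^k$ for all odd $k$. For $|x|\le2$, summing the series gives

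$$|\theta(x)|\le\lambda^2Y+2\lambda Y(2\eta)^{4D+1}\le2\lambda^2Y.$$

When $|\tan\varphi|>2$, we have $\Gamma(\varphi)\le2^{-n}$. Hence

$$\mathrm{loss}(\sigma)\le2\lambda^4Y^2+2^{1-n}\le\eta^{16D}m^{O(D)}.\tag{9}$$

*Non-solutions have larger loss.* Suppose that the variable signs of $\sigma$ do not form a solution. By Lemma 6, $B_j\ne0$ for some $j<D$. Put $k=2j+1$. By (8), $|p_k|/\eta^k$ is at least $1-\lambda Y$ if $A_j\ne0$, and at least $\lambda-\lambda^2Y$ if $A_j=0$. In both cases $|p_k|\ge\eta^{2D}\lambda/2$.

Let $f(y)$ be the Taylor polynomial of degree $8D$ of $\theta(y/\sqrt n)$. It has a coefficient of size at least $\eta^{6D}m^{-O(D)}$. On $[-1,1]$, its truncation error is at most $n\sum_{k>8D}(2K\eta)^k\le\eta^{8D}m^{O(D)}$.

A polynomial of degree at most $N\ge1$ has all coefficients bounded by $16^N$ times its $L^2[-1,1]$ norm. This follows by expanding it in Legendre polynomials, since the $j$th has squared norm $2/(2j+1)$ and coefficients of size at most $4^j$. For large $C$ we conclude that

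$$\int_{-1}^1\theta(y/\sqrt n)^2\,dy\ge\eta^{12D}m^{-O(D)}.$$

Put $y=\sqrt n\tan\varphi$. For $|y|\le1$ we have $\Gamma\ge(1+1/n)^{-n/2}\ge e^{-1/2}$ and $|\theta|\le1$, so $1-\cos\theta\ge\theta^2/4$. The density of $y$ on this interval is $\Omega(n^{-1/2})$. Therefore

$$\mathrm{loss}(\sigma)\ge\eta^{12D}m^{-O(D)}.\tag{10}$$

*The gap.* Take $\varepsilon=\eta^{14D}$. Since $V\le1$, a factor-$(1+\varepsilon)$ solution has loss within $\varepsilon$ of the minimum. For large $C$, (9) and (10) show that it encodes a solution of the equations whenever one exists.

The construction takes polynomial time, which proves NP-hardness. Moreover $\log(1/\varepsilon)=\Theta(\sqrt m\log m)$, so the running time in the theorem would solve the equations in time $2^{o(m)}$, contradicting ETH. $\square$
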